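\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Short Range Dependence and the Central Limit Theorem for (In)Finite-Variance Linear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memory of a time series without second moments can be defined through covariances of indicators of excursion sets. This definition is meant to tell when the time spent above a level, averaged over levels, obeys the usual central limit theorem. We study this question for linear time series $X(k)=\sum_j a_j\eps_{k-j}$ whose i.i.d.\ innovations have a density of bounded variation.

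With no assumption on moments, tails or coefficients beyond convergence of the series, we give necessary and sufficient conditions for all averaged excursion volumes to be tight at the scale $\sqrt n$, and for their limit laws to be normal. If all but finitely many coefficients have the same sign, or if the innovations have regularly varying tails with tail index below two, then short range dependence and the central limit theorem are equivalent. Both then amount to $\E(\sum_j\min\{1,|a_j\eps_0|\})^2<\infty$, and one explicit measure on the levels detects long memory. If the innovations have four moments, the criterion reduces to the covariance conditions known from the Gaussian case. In general, short range dependence does not imply the central limit theorem: we construct a linear counterexample whose innovations have all moments of order below two.
\end{abstract}

\section{Introduction}

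A stationary time series $X=\{X(k),k\in\Z\}$ with finite variance is usually called long range dependent (LRD) if its autocovariances are not absolutely summable. To cover infinite variance, \citet{KS} apply this test to the indicators $\ind\{X(k)>u\}$, with the level $u$ weighted by a finite measure $\nu$. Following \citet{ORS}, we write IE-LRD for the resulting notion and IE-SRD for its negation. The statistic behind it is the averaged excursion volume
\begin{equation}\label{eq:Tnu}
T_n(\nu)=\frac1{\sqrt n}\sum_{k=1}^n\int_\R\big(\ind\{X(k)>u\}-\Prob(X(0)>u)\big)\,\nu(\mathrm du).
\end{equation}

\citet{ORS} propose to detect IE-LRD from data with the variance plot. The reason for wanting to detect it is that long memory invalidates inference based on a normal limit at the rate $\sqrt n$. Accordingly, their Remark~1 motivates the definition by the limiting variance in a central limit theorem (CLT) for \eqref{eq:Tnu}. Their Remark~6 observes that, in one subordinated Gaussian model, IE-LRD begins at a phase transition of the limit theory in the sense of \citet{Sam}. In their Section~4.2 they leave open which $\nu$ one should use, and whether several are needed. This raises three questions. When exactly does \eqref{eq:Tnu} behave as it does for independent data? Is that the boundary between IE-SRD and IE-LRD? Which $\nu$ reveals it?

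Some structure is needed for a useful answer. Every pairwise independent stationary sequence is IE-SRD, and such sequences can violate the CLT \citep{Janson}. We take the basic model of the subject, the linear time series with i.i.d.\ innovations. For Gaussian innovations, the CLT is that of \citet{BM}. Sufficient conditions for other innovations with finite variance were given by \citet{HH} and \citet{Wu}, among others. For $\alpha$-stable innovations, the standard sufficient condition is $\sum_j|a_j|^{\alpha/2}<\infty$ \citep{Hsing,PT}. Failure of the $\sqrt n$ rate has been established by finding a different limit theorem, under regular variation of the coefficients \citep{KoulS,Sur02,Sur04,Honda,XXY}. We know of no necessary and sufficient condition for general coefficients and innovations.

In this paper we obtain one, assuming only that the innovations have a density of bounded variation. It is expressed through the series $\xi$ obtained by clipping every summand $a_j\eps_{k-j}$ to $[-1,1]$. Theorem~\ref{thm:main} shows that the $\sqrt n$ rate can fail in just three ways: single innovations affect too many observations, the covariances of $\xi$ are not square summable, or the partial sums of $\xi$ are too large. Two measures $\nu$, determined by the marginal density, suffice to see all three. Theorem~\ref{thm:limit} decides when the limit laws are normal.

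We then compare this criterion with IE-SRD. For innovations with four moments, or with regularly varying tails of tail index above two, IE-SRD implies the CLT (Theorem~\ref{thm:light}). For tail index below two, or for coefficients that are eventually of one sign, the two properties are equivalent (Theorem~\ref{thm:heavy}). Outside these classes, an IE-SRD linear time series can violate the CLT for every $\nu\neq0$ (Theorem~\ref{thm:counter}).

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:criterion} states the criterion and Section~\ref{sec:compare} the comparison with IE-SRD. Section~\ref{sec:discussion} relates the results and methods to earlier work. All proofs are in Appendices~\ref{app:limit}--\ref{app:counter}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Long Range Dependence}

\begin{Definition}[\citealp{KS}]
A stationary time series $X$ is \emph{IE-SRD} if
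\begin{equation}\label{eq:IE}
\sum_{k\neq0}\int_\R\int_\R\big|\Cov\big(\ind\{X(0)>u\},\ind\{X(k)>v\}\big)\big|\,\nu(\mathrm du)\,\nu(\mathrm dv)<\infty
\end{equation}
for every finite measure $\nu$ on $\R$. Otherwise it is \emph{IE-LRD}.
\end{Definition}

For a bounded Borel function $g$ put
\[
T_n(g)=\frac1{\sqrt n}\sum_{k=1}^n\big(g(X(k))-\E g(X(0))\big),\qquad
\sigma^2(g)=\sum_{k\in\Z}\Cov\big(g(X(0)),g(X(k))\big),
\]
the latter whenever the series converges absolutely. Then $T_n(\nu)=T_n(g_\nu)$ with $g_\nu(x)=\nu((-\infty,x))$. If \eqref{eq:IE} holds for $\nu$, then $\Var T_n(\nu)\to\sigma^2(g_\nu)$, and so $(T_n(\nu))_n$ is tight.

\subsection{Linear Time Series and Their Clipped Versions}

Let $\eps,\eps'$ and $\eps_j$, $j\in\Z$, be i.i.d., and let $a=(a_j)_{j\in\Z}$ be a real sequence. Put $\tau(y)=\max\{-1,\min\{y,1\}\}$ and
\[
W(x)=\sum_j\tau(a_jx)^2,\qquad V(x)=\sum_j|\tau(a_jx)|.
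\]
The following assumption is in force throughout.
\begin{enumerate}[label=(A)]
\item The law of $\eps$ has a density of bounded variation, infinitely many $a_j$ are nonzero, and $\E W(\eps)<\infty$.
\end{enumerate}
Normal, stable, Student, Pareto and uniform laws all have such densities. The second requirement only excludes finite moving averages. The third is the three-series condition for convergence of $\sum_ja_j\eps_{-j}$ after centering, and it implies $a\in\ell^2$. Write
\[
b_j=\E\tau(a_j\eps),\qquad Z_j(x)=a_jx-b_j,\qquad \zeta_j(x)=\tau(a_jx)-b_j .
\]

\begin{Definition}
The \emph{linear time series} $X$ and its \emph{clipped version} $\xi$ are
\[
X(k)=\sum_jZ_j(\eps_{k-j}),\qquad \xi(k)=\sum_j\zeta_j(\eps_{k-j}),\qquad k\in\Z.
\]
\end{Definition}

If $\sum_ja_j\eps_{k-j}$ converges without centering, it differs from $X(k)$ by a constant, which affects none of our questions. The series $\xi$ is centered and has finite variance. Its autocovariance is $\gamma_\xi(k)=\sum_j\E\zeta_j(\eps)\zeta_{j+k}(\eps)$. Its normalized partial sums are sums of independent variables:
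\[
\Xi_n=\frac1{\sqrt n}\sum_{k=1}^n\xi(k)=\sum_ju_{n,j}(\eps_j),\qquad u_{n,j}=\frac1{\sqrt n}\sum_{k=1}^n\zeta_{k-j}.
\]

Each nonzero coefficient contributes one derivative to the density $f$ of $X(0)$. Hence $f$ is smooth, and all its derivatives are bounded and integrable. For bounded Borel $g$ we put
\[
h(y)=\E g(X(0)+y),\qquad \kappa_g=h'(0).
\]
In particular $\kappa_{g_\nu}=\int f\,\mathrm d\nu$. Finally, define two finite measures by $\nu_\pm(\mathrm du)=\max\{\pm f'(u),0\}\,\mathrm du$.

\section{An Exact Criterion}\label{sec:criterion}

Our main result characterizes the $\sqrt n$ rate. It is proved in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
Under {\rm(A)}, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item The sequences $(T_n(\nu_+))_n$ and $(T_n(\nu_-))_n$ are tight.
\item The sequence $(T_n(\nu))_n$ is tight for every finite measure $\nu$.
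\item The sequence $(T_n(g))_n$ is tight for every bounded Borel function $g$.
\item The following three conditions hold:
\[
{\rm(C1)}\ \ \E W(\eps)^2<\infty,\qquad
{\rm(C2)}\ \ \sum_k\gamma_\xi(k)^2<\infty,\qquad
{\rm(C3)}\ \ (\Xi_n)_n\text{ is tight}.
\]
\end{enumerate}
\end{Theorem}

The next theorem describes the limit laws. It is proved in Appendix~\ref{app:limit}. Point masses count as normal laws.

\begin{Theorem}\label{thm:limit}
Assume {\rm(A)}, {\rm(C1)} and {\rm(C2)}, and let $g$ be a bounded Borel function.
\begin{enumerate}[label={\rm(\Roman*)}]
\item The difference $T_n(g)-\kappa_g\Xi_n$ converges in distribution to a centered normal law.
\item If {\rm(C3)} holds and $\kappa_g\ne0$, then all weak limit points of $(T_n(g))_n$ are normal if and only if
\[
{\rm(C4)}\qquad\sum_j\Prob\big(|u_{n,j}(\eps)|>\delta\big)\to0\quad\text{for every }\delta>0.
\]
\item Suppose that $\Var\Xi_n$ is bounded and that the Lindeberg condition holds, that is, $\sum_j\E[u_{n,j}(\eps)^2;|u_{n,j}(\eps)|>\delta]\to0$ for every $\delta>0$. Then $\Var T_n(g)$ is bounded, and $T_n(g)\xrightarrow{d}\mathcal N(0,\sigma^2)$ along every subsequence on which $\Var T_n(g)\to\sigma^2$.
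\end{enumerate}
\end{Theorem}

\begin{Remark}
\begin{enumerate}[label=(\Roman*)]
\item Roughly, $W(x)$ counts the observations that are displaced by an innovation of size $x$. The series exists when this count has a finite mean, and (C1) asks for a finite variance. Condition (C2) controls the joint effect of pairs of innovations. Conditions (C3) and (C4) concern one triangular array of independent variables, to which the classical theory applies.
\item Statement (a) assumes tightness only. Showing that $\Var T_n(\nu)\to\infty$ would not refute it, since under heavy tails the variance may come from events too rare to be observed.
\end{enumerate}
\end{Remark}

\section{Comparison with the Memory of Excursion Sets}\label{sec:compare}

By Theorem~\ref{thm:main}, IE-SRD always implies (C1)--(C3). We now ask whether it implies the CLT, and whether the converse holds. Theorems~\ref{thm:light} and~\ref{thm:heavy} are proved in Appendix~\ref{app:cases}, and Theorem~\ref{thm:counter} in Appendix~\ref{app:counter}. We say that $\eps$ has \emph{tail index} $\alpha$ if $\Prob(|\eps|>x)$ is regularly varying with index $-\alpha$. No balance between the two tails is required.

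\subsection{Finite Variance Case}

Let $\gamma_X$ be the autocovariance function of $X$ and $\bar X_n$ the sample mean.

\begin{Theorem}\label{thm:light}
Assume {\rm(A)}, and suppose that $\E\eps^4<\infty$ or that $\eps$ has tail index $\alpha>2$. Then the statements of Theorem~\ref{thm:main} hold if and only if {\rm(C1)} holds and
\begin{equation}\label{eq:BM}
\sum_k\gamma_X(k)^2<\infty,\qquad \Var(\bar X_n)=O(1/n).
\end{equation}
Condition {\rm(C1)} is automatic if $\E\eps^4<\infty$. When these statements hold, so do the hypotheses of Theorem~\ref{thm:limit}{\rm(III)}. In particular, if $X$ is IE-SRD, then $T_n(\nu)\xrightarrow{d}\mathcal N(0,\sigma^2(g_\nu))$ for every finite $\nu$.
\end{Theorem}

Here IE-SRD is stronger than the $\sqrt n$ rate. For example, normal innovations with $a_j=(-1)^j/j$, $j\ge1$, satisfy \eqref{eq:BM}, while \eqref{eq:IE} fails for $\nu=\delta_0$.

\subsection{Infinite Variance and Coefficients of One Sign}

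Let $a_1^*\ge a_2^*\ge\dots$ be the decreasing rearrangement of the nonzero $|a_j|$.

\begin{Theorem}\label{thm:heavy}
Assume {\rm(A)}. Suppose that $\eps$ has tail index $\alpha\in[0,2)$, or that all but finitely many of the nonzero $a_j$ have the same sign. Then the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item $X$ is IE-SRD.
\item Condition \eqref{eq:IE} holds for the single measure $\nu(\mathrm du)=|f'(u)|\,\mathrm du$.
\item $(T_n(\nu))_n$ is tight for every finite measure $\nu$.
\item For every bounded Borel $g$, the series $\sigma^2(g)$ converges absolutely and $T_n(g)\xrightarrow{d}\mathcal N(0,\sigma^2(g))$.
\item $\E V(\eps)^2=\E\big(\sum_j\min\{1,|a_j\eps|\}\big)^2<\infty$.
\end{enumerate}
For tail index $\alpha\in[0,2)$, they are also equivalent to
\begin{equation}\label{eq:rearr}
\sum_{j\ge1}j\,\Prob\big(a_j^*|\eps|>1\big)<\infty .
\end{equation}
Under {\rm(A)} alone, {\rm(e)} still implies {\rm(a)--(d)}.
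\end{Theorem}

\begin{Remark}\label{rem:examples}
\begin{enumerate}[label=(\Roman*)]
\item If $\Prob(|\eps|>x)\sim cx^{-\alpha}$ with $0<\alpha<2$, then \eqref{eq:rearr} reads $\sum_jj(a_j^*)^\alpha<\infty$. This is strictly weaker than $\sum_j|a_j|^{\alpha/2}<\infty$, as $a_j=(j\log j)^{-2/\alpha}$, $j\geq2$, shows.
\item The sign condition leaves the tails of $\eps$ unrestricted. For instance, the AR(1) series with $a_j=\phi^j$, $j\ge0$, $0<\phi<1$, exists when $\E\log(1+|\eps|)<\infty$. Under (A), it is IE-SRD if and only if $\E\log^2(1+|\eps|)<\infty$.
\end{enumerate}
\end{Remark}

The hypotheses of the last two theorems cannot simply be dropped.

\begin{Theorem}\label{thm:counter}
There is a causal linear time series satisfying {\rm(A)}, with $\sum_j|a_j|<\infty$ and with symmetric innovations such that $\E|\eps|^p<\infty$ for all $0<p<2$, which has the following properties. It is IE-SRD, and for every finite measure $\nu\neq0$ the sequence $(T_n(\nu))_n$ has a weak limit point that is not normal.
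\end{Theorem}

By convergence of types, no other centering and scaling gives a nondegenerate normal limit in this example.

\section{Discussion}\label{sec:discussion}

The closest earlier work on IE-LRD is that of \citet{MORS}. For symmetric $\alpha$-stable innovations and nonnegative coefficients, they prove IE-SRD when $\sum_ja_j^{\alpha/2}<\infty$, and IE-LRD when $\sum_{i,j}\min\{a_i,a_j\}^\alpha=\infty$. Theorem~\ref{thm:heavy} shows that, for linear time series, their second condition is the exact one. A sufficient condition for infinitely divisible fields is given by \citet{MS}.

The closest work on the limit theory is that of \citet{XXY}. They treat the critical exponents for regularly varying coefficients and tails. For $\alpha<2$, the example in Remark~\ref{rem:examples}(I) lies between their Theorems~1.2 and~1.4. That tails can destroy the $\sqrt n$ rate even under finite variance was found by \citet{Sur04}; condition (C1) expresses this effect for arbitrary coefficients and tails.

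Several ideas in the proofs have precedents. Projecting on single innovations is the standard device in the limit theorems just cited. The interpolation in Lemma~\ref{lem:cov} is of the kind used by \citet{HPS}. Proving large fluctuations by a perturbation that is small in total variation is the method of \citet{Chat}. The conclusion we draw from it resembles the fact that regular estimability requires a square-integrable influence function \citep{vdV}, although here no regularity is assumed. The counterexample uses Maurey's method of making a vector sparse by random sampling.

Some questions remain open. We do not prove convergence uniformly in the level, and we do not treat discrete innovations. Outside the classes of Theorem~\ref{thm:heavy}, we characterize the $\sqrt n$ rate and normality of the limits, but not IE-SRD itself. Finally, the measure $|f'(u)|\,\mathrm du$ depends on the marginal law, and we have not studied the effect of estimating it within the variance plot.

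\begin{thebibliography}{99}\small
\bibitem[Bingham et al.(1987)]{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem[Breuer and Major(1983)]{BM} Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.
\bibitem[Chatterjee(2019)]{Chat} Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47, 2140--2171.
\bibitem[Gnedenko and Kolmogorov(1954)]{GK} Gnedenko, B.V. and Kolmogorov, A.N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.
\bibitem[Ho and Hsing(1997)]{HH} Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. \emph{Ann. Probab.} 25, 1636--1669.
\bibitem[Honda(2009)]{Honda} Honda, T. (2009). A limit theorem for sums of bounded functionals of linear processes without finite mean. \emph{Probab. Math. Statist.} 29, 337--351.
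\bibitem[Houdr\'e et al.(1998)]{HPS} Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.
\bibitem[Hsing(1999)]{Hsing} Hsing, T. (1999). On the asymptotic distributions of partial sums of functionals of infinite-variance moving averages. \emph{Ann. Probab.} 27, 1579--1599.
\bibitem[Janson(1988)]{Janson} Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 439--448.
\bibitem[Koul and Surgailis(2001)]{KoulS} Koul, H.L. and Surgailis, D. (2001). Asymptotics of empirical processes of long memory moving averages with infinite variance. \emph{Stochastic Process. Appl.} 91, 309--336.
\bibitem[Kulik and Spodarev(2021)]{KS} Kulik, R. and Spodarev, E. (2021). Long range dependence of heavy-tailed random functions. \emph{J. Appl. Probab.} 58, 569--593.
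\bibitem[Makogin et al.(2021)]{MORS} Makogin, V., Oesting, M., Rapp, A. and Spodarev, E. (2021). Long range dependence for stable random processes. \emph{J. Time Series Anal.} 42, 161--185.
\bibitem[Makogin and Spodarev(2024)]{MS} Makogin, V. and Spodarev, E. (2024). A short memory condition for infinitely divisible random fields. arXiv:2407.09205.
\bibitem[Oesting et al.(2022)]{ORS} Oesting, M., Rapp, A. and Spodarev, E. (2022). Detection of long range dependence in the time domain for (in)finite-variance time series. arXiv:2204.05608.
\bibitem[Pipiras and Taqqu(2003)]{PT} Pipiras, V. and Taqqu, M.S. (2003). Central limit theorems for partial sums of bounded functionals of infinite-variance moving averages. \emph{Bernoulli} 9, 833--855.
\bibitem[Samorodnitsky(2016)]{Sam} Samorodnitsky, G. (2016). \emph{Stochastic Processes and Long Range Dependence}. Springer.
\bibitem[Surgailis(2002)]{Sur02} Surgailis, D. (2002). Stable limits of empirical processes of moving averages with infinite variance. \emph{Stochastic Process. Appl.} 100, 255--274.
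\bibitem[Surgailis(2004)]{Sur04} Surgailis, D. (2004). Stable limits of sums of bounded functions of long-memory moving averages with finite variance. \emph{Bernoulli} 10, 327--355.
\bibitem[van der Vaart(1991)]{vdV} van der Vaart, A. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.
\bibitem[Wu(2002)]{Wu} Wu, W.B. (2002). Central limit theorems for functionals of linear processes and their applications. \emph{Statist. Sinica} 12, 635--649.
\bibitem[Xiong et al.(2025)]{XXY} Xiong, Y., Xu, F. and Yu, J. (2025). Limit theorems for functionals of linear processes in critical regions. arXiv:2502.20956.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Constants $c,C>0$ may depend on $a$ and on the law of $\eps$. By $\|G\|_{C^r}$ we denote the largest supremum norm of a partial derivative of $G$ of order at most $r$. Put
\[
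\omega_j(x)=\tau(a_jx)^2+\E\tau(a_j\eps)^2,\quad w_j=\E\omega_j(\eps),\quad\chi_j=|\zeta_j|+\omega_j,\quad\Omega=\sum_j\omega_j=W+\E W(\eps).
\]
Then $\sum_jw_j<\infty$, and pointwise $\zeta_j^2\le2\omega_j$, $\chi_j^2\le8\omega_j$ and $w_j\le2\omega_j\le4$. For $t\in[0,1]$,
\begin{equation}\label{eq:T1}
|G(tZ_j(x))-G(0)-tG'(0)\zeta_j(x)|\le C\|G\|_{C^2}\,\omega_j(x).
\end{equation}
Indeed, $Z_j(x)=\zeta_j(x)$ if $|a_jx|\le1$, and $\omega_j(x)\ge1$ otherwise. For $G$ on $\R^2$ let $\Box G(y,y')=G(y,y')-G(y,0)-G(0,y')+G(0,0)$. Applying \eqref{eq:T1} in each variable gives
\begin{multline}\label{eq:T2}
\big|\Box G\big(tZ_i(x),t'Z_j(x')\big)-tt'\,\partial_1\partial_2G(0,0)\,\zeta_i(x)\zeta_j(x')\big|\\
\le C\|G\|_{C^4}\big(\omega_i(x)\chi_j(x')+\chi_i(x)\omega_j(x')\big).
\end{multline}

For $A\subset\Z$ with at most two elements, let $h_A(y)=\E g\big(y+\sum_{j\notin A}Z_j(\eps_{-j})\big)$. Among any $r+2$ fixed indices with nonzero coefficients, at least $r$ lie outside $A$. This fact and \eqref{eq:T1} yield, for every $r\ge0$,
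\begin{equation}\label{eq:hA}
\|h_A\|_{C^r}\le C_r\|g\|_\infty,\qquad\|h_A-h\|_{C^r}\le C_r\|g\|_\infty\sum_{j\in A}w_j .
\end{equation}
By \eqref{eq:T1} and \eqref{eq:hA}, the projection of $g(X(k))-h(0)$ on the innovation $\eps_{k-j}=x$ is
\begin{equation}\label{eq:rho}
h_{\{j\}}(Z_j(x))-h(0)=\kappa_g\zeta_j(x)+\rho_j(x),\qquad\E\rho_j(\eps)=0,\quad|\rho_j|\le C\|g\|_\infty\,\omega_j .
\end{equation}
Define $R_g$ by
\begin{equation}\label{eq:dec}
g(X(k))-h(0)=\kappa_g\xi(k)+\sum_j\rho_j(\eps_{k-j})+R_g(k).
\end{equation}
Thus $R_g(k)$ is the orthogonal projection of $g(X(k))$ on the variables $R$ that satisfy $\E[R\mid\eps_j]=0$ for all $j$. The middle term of \eqref{eq:dec} is handled by the following lemma.

\begin{Lemma}\label{lem:sum}
Let $\rho_j$, $j\in\Z$, be any Borel functions with $\E(\sum_j|\rho_j(\eps)|)^2<\infty$, and let $I=\sum_j\rho_j$. Then
\[
\frac1n\sum_j\E\Big(\sum_{k=1}^n\rho_{k-j}(\eps)-I(\eps)\ind\{1\le j\le n\}\Big)^2\to0 .
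\]
In particular, the array $n^{-1/2}\sum_{k=1}^n\rho_{k-j}(\eps_j)$, $j\in\Z$, has bounded sums of second moments and satisfies the Lindeberg condition.
\end{Lemma}

\begin{proof}
The claim is clear if only finitely many $\rho_j$ are nonzero. By Young's inequality, the left side is always at most $4\E(\sum_j|\rho_j(\eps)|)^2$. Apply this bound to the terms with $|j|>J$ and let $J\to\infty$.
\end{proof}

For weights $t\in[0,1]^\Z$, define $R_g^t(k)$ as the same orthogonal projection of $g\big(\sum_jt_jZ_j(\eps_{k-j})\big)$. Let $\gamma^{t,t'}(k)=\sum_jt_jt'_{j+k}\E\zeta_j(\eps)\zeta_{j+k}(\eps)$ and
\[
M_k=\sum_j\E\big[\omega_j(\eps)\chi_{j+k}(\eps)+\chi_j(\eps)\omega_{j+k}(\eps)\big].
\]

\begin{Lemma}\label{lem:cov}
Under {\rm(C1)} there is a summable sequence $(\beta_k)$ such that
\begin{align}
|\Cov(R_g(0),R_{\tilde g}(k))|&\le C\|g\|_\infty\|\tilde g\|_\infty\big(\gamma_\xi(k)^2+\beta_k\big),\label{eq:cov1}\\
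|\Cov(R^t_g(0),R^{t'}_{\tilde g}(k))|&\le C\|g\|_{C^{16}}\|\tilde g\|_{C^{16}}\big(\gamma^{t,t'}(k)^2+\beta_k\big).\label{eq:cov2}
\end{align}
The first bound holds for all bounded Borel $g,\tilde g$, and the second for all smooth $g,\tilde g$ and all weights $t,t'$.
\end{Lemma}

\begin{proof}
Fix $k$. By approximation in $L^2$, we may assume that $g,\tilde g$ are smooth with bounded derivatives and that $t,t'$ have finite support. For \eqref{eq:cov1} we take $t=t'=\ind_{[-J,J]}$ and let $J\to\infty$.

Below, products of measures on $\R^2$ are convolutions. For a finite signed measure $\mu$ put $\|\mu\|_{(r)}=\sup\{|\mu(G)|:\|G\|_{C^r}\le1\}$. Then $\|\mu\mu'\|_{(r+r')}\le\|\mu\|_{(r)}\|\mu'\|_{(r')}$. Let $\mu_j^1$ be the law of $(t_jZ_j(\eps),t'_{j+k}Z_{j+k}(\eps))$, and let $\mu_j^0$ be the law with the same marginals and independent coordinates. For $z\in[0,1]$ put
\[
c_j=\mu_j^1-\mu_j^0,\qquad\mu_j=\mu_j^0+zc_j,\qquad d_j=\delta_0-\mu_j,\qquad\Pi_A=\prod_{j\notin A}\mu_j,\qquad \bar c=\sum_jc_j .
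\]
Let $G=g\otimes\tilde g$ and $P(z)=\Pi_\emptyset(G)$. Then $P(1)-P(0)$ is the covariance of the two functionals, and $P'(0)$ is the covariance of their projections on sums of functions of single innovations. So the covariance to be bounded equals $\int_0^1(1-z)P''(z)\,\mathrm dz$, where $P''(z)=\sum_{i\ne j}(c_ic_j\Pi_{\{i,j\}})(G)$. Multiplying each term by $\delta_0=(\mu_i+d_i)(\mu_j+d_j)$ gives
\begin{equation}\label{eq:alg}
\sum_{i\ne j}c_ic_j\Pi_{\{i,j\}}=\Big(\bar c^{\,2}-\sum_jc_j^2\Big)\Pi_\emptyset+2\sum_j(\bar c-c_j)c_jd_j\Pi_{\{j\}}+\sum_{i\ne j}c_id_ic_jd_j\Pi_{\{i,j\}} .
\end{equation}

For any test function $F$ we have $c_j(F)=c_j(\Box F)$. Hence \eqref{eq:T1}, \eqref{eq:T2} and $w_j\le2\omega_j$ give
\[
\|\bar c\|_{(4)}\le|\gamma^{t,t'}(k)|+CM_k,\qquad\|c_j\|_{(4)}\le C\sqrt{w_jw_{j+k}},\qquad\|d_j\|_{(4)}\le C(w_j+w_{j+k}).
\]
Write $G_A=\int G(\cdot+y)\,\Pi_A(\mathrm dy)$. Then \eqref{eq:alg} yields $|P''(z)|\le C\max_{|A|\le2}\|G_A\|_{C^{16}}\,(\gamma^{t,t'}(k)^2+\beta_k)$, with
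\[
\beta_k=M_k^2+\sum_jw_jw_{j+k}+\Big(\sum_j\sqrt{w_jw_{j+k}}\,(w_j+w_{j+k})\Big)^2 .
\]
The last two terms are summable in $k$ by Young's inequality. So is the first, because
\[
\|M\|_{\ell^2}\le2\,\E\big[\|\omega(\eps)\|_{\ell^1}\|\chi(\eps)\|_{\ell^2}\big]\le C\,\E\,\Omega(\eps)^{3/2}<\infty .
\]
Since $\|G_A\|_{C^{16}}\le\|G\|_{C^{16}}$, this proves \eqref{eq:cov2}.

For \eqref{eq:cov1}, fix 18 indices $j$ with $a_j\neq0$. For each of them, $\mu_j$ is a mixture of two laws whose derivatives in the directions $(a_j,0)$ and $(a_j,a_{j+k})$, respectively, are measures of total variation at most $C$. The same holds for $\mu_{j-k}$ with the directions $(0,a_j)$ and $(a_{j-k},a_j)$. For large $|k|$, the first two directions are uniformly transversal to the last two. Both partial derivatives of $\mu_j\mu_{j-k}$ then have total variation at most $C$. Also, the 18 pairs $\{j,j-k\}$ are then disjoint, and at least 16 of them avoid $A$. Hence $\|G_A\|_{C^{16}}\le C\|G\|_\infty$. The finitely many remaining $k$ are covered by enlarging $\beta_k$.
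\end{proof}

\begin{Lemma}\label{lem:SRD}
If $\sum_k|\gamma_\xi(k)|<\infty$ and $\E[(1+W(\eps))V(\eps)]<\infty$, then $X$ is IE-SRD, and $\sigma^2(g)$ converges absolutely for every bounded Borel $g$.
\end{Lemma}

\begin{proof}
Since $W\le V$, (C1) holds. Moreover $\sum_j\chi_j\le V+\E V(\eps)+\Omega$, so $\sum_kM_k=2\E[\Omega(\eps)\sum_j\chi_j(\eps)]<\infty$. By \eqref{eq:rho}, \eqref{eq:dec} and \eqref{eq:cov1},
\[
|\Cov(g(X(0)),\tilde g(X(k)))|\le C\|g\|_\infty\|\tilde g\|_\infty\big(|\gamma_\xi(k)|+M_k+\gamma_\xi(k)^2+\beta_k\big).\qedhere
\]
\end{proof}

We also need a standard fact. If sums $L_n=\sum_jv_{n,j}(\eps_j)$ form a tight sequence, then
\begin{equation}\label{eq:sym}
\sup_n\sum_j\E\min\big\{1,(v_{n,j}(\eps)-v_{n,j}(\eps'))^2\big\}<\infty .
\end{equation}
Indeed, the characteristic functions of the summands satisfy $\prod_j|\varphi_{n,j}(s)|^2\ge1/2$ for $|s|\le s_0$, with $s_0$ independent of $n$. Thus $\sum_j(1-|\varphi_{n,j}(s)|^2)\le\log2$, and one integrates over $|s|\le s_0$.

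\begin{Lemma}\label{lem:indep}
Assume {\rm(C1)} and {\rm(C2)}, and let $D_n=n^{-1/2}\sum_{k=1}^nR_g(k)$. Then $\Var D_n$ has a finite limit $\sigma_R^2$. For every tight sequence $L_n=\sum_jv_{n,j}(\eps_j)$ and all real $r,s$,
\[
\E e^{\mathrm irD_n+\mathrm isL_n}-e^{-r^2\sigma_R^2/2}\,\E e^{\mathrm isL_n}\to0 .
\]
\end{Lemma}

\begin{proof}
The variance converges by \eqref{eq:cov1}. We make three approximations, each of which changes $D_n$ by an arbitrarily small amount in $L^2$ for all large $n$.

First, choose smooth $g_m$ with bounded derivatives and $\|g_m\|_\infty\le\|g\|_\infty$ such that $g_m(X(0))\to g(X(0))$ in $L^2$. By \eqref{eq:cov1} and dominated convergence, the sum of the absolute autocovariances of $R_{g-g_m}$ tends to zero. So we may take $g$ smooth with bounded derivatives.

Second, let $t_j=\max\{1-|j|/m,0\}$, and consider the function $\hat\zeta(\lambda)=\sum_j\zeta_j(\eps)e^{\mathrm ij\lambda}$ with values in the Hilbert space $L^2(\Prob)$. The Fourier coefficients of $\|\hat\zeta(\lambda)\|^2$ are the $\gamma_\xi(k)$. So (C2) says that $\hat\zeta\in L^4([-\pi,\pi];L^2(\Prob))$. The Fej\'er means of $\hat\zeta$ converge in this space. Consequently $\gamma^{t,t}$, $\gamma^{t,1}$ and $\gamma^{1,t}$ converge to $\gamma_\xi$ in $\ell^2$ as $m\to\infty$. Also $R_g^t(0)\to R_g(0)$ in $L^2$. By \eqref{eq:cov2}, the sum of the absolute autocovariances of $R_g-R_g^t$ tends to zero. So we may replace $R_g(k)$ by $R_g^t(k)$, a bounded function of $\eps_{k-m},\dots,\eps_{k+m}$.

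Third, cut $\{1,\dots,n\}$ into blocks of a fixed length $l$, and keep only those $R^t_g(k)$ for which $[k-m,k+m]$ lies in one complete block. The normalized sum of the other terms has variance $O(m^2/l)+o(1)$. We have thus replaced $D_n$ by $n^{-1/2}\sum_{b\le n/l}U_b$. Here the $U_b$ are bounded and i.i.d., $U_b$ depends only on the innovations in block $b$, and $\E[U_b\mid\eps_j]=0$ for all $j$.

Let $F_b=\prod_{j\in b}e^{\mathrm isv_{n,j}(\eps_j)}$ and $q_b=\sum_{j\in b}\Var e^{\mathrm isv_{n,j}(\eps)}$. Then $\Var F_b\le q_b$, and $\sum_bq_b=O(1)$ by \eqref{eq:sym}. Expand $F_b$ by writing each factor as its mean plus a centered term. Only products with at least two centered terms correlate with $U_b$, so $|\E U_bF_b|=O(q_b)$. Since $e^{\mathrm irU_b/\sqrt n}=1+\mathrm irU_b/\sqrt n+O(1/n)$, we obtain
\[
\sum_b\big|\E[e^{\mathrm irU_b/\sqrt n}F_b]-\E e^{\mathrm irU_b/\sqrt n}\,\E F_b\big|=O\Big(\sum_b\Big(\frac{q_b}{\sqrt n}+\frac{\sqrt{q_b}}n\Big)\Big)=O(n^{-1/2}).
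\]
Independence of the blocks and the CLT for the $U_b$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By \eqref{eq:rho} and (C1), Lemma~\ref{lem:sum} applies to the $\rho_j$. With $I=\sum_j\rho_j$, we get
\[
T_n(g)=L_n+D_n+o_{L^2}(1),\qquad L_n=\kappa_g\Xi_n+\frac1{\sqrt n}\sum_{j=1}^nI(\eps_j)=:\sum_jv_{n,j}(\eps_j).
\]
Part (I) follows from Lemma~\ref{lem:indep}, applied to $n^{-1/2}\sum_{j=1}^nI(\eps_j)$.

Under (C3), the sequence $(L_n)$ is tight. By Lemma~\ref{lem:indep}, the limit points of $T_n(g)$ are the convolutions of $\mathcal N(0,\sigma_R^2)$ with those of $L_n$. By Cram\'er's theorem, the former are all normal if and only if the latter are. Since $(\|\zeta_j(\eps)\|_2)_j\in\ell^2$, we have $\max_j\|v_{n,j}(\eps)\|_2\to0$. For convergent row sums of such an array, the limit is normal if and only if $\sum_j\Prob(|v_{n,j}(\eps)|>\delta)\to0$ for all $\delta>0$ \citep[\S26]{GK}. As $n\Prob(|I(\eps)|>\delta\sqrt n)\to0$ and $\kappa_g\ne0$, this is (C4). This proves (II).

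In (III), the array $(v_{n,j})$ is centered, has bounded total variance and satisfies the Lindeberg condition. As $L_n$ and $D_n$ are uncorrelated, $\Var T_n(g)=\Var L_n+\sigma_R^2+o(1)$. The Lindeberg--Feller theorem and Lemma~\ref{lem:indep} give the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Theorem~\ref{thm:limit}(I) shows that (d) implies (c). Clearly (c) implies (b), and (b) implies (a). To deduce (d) from (a), we change about $\sqrt n$ innovations in a way that is almost invisible in total variation. Tightness limits the effect of such a change.

Let $m\ge1$ and $e=(\eps_1,\dots,\eps_m)$. Call a bounded Borel function $s$ on $\R^m$ \emph{admissible} if $\|s\|:=(\E s(e)^2)^{1/2}>0$ and, for some $K>0$,
\[
\E[s(e)\mid\mathcal G]=0,\qquad\mathcal G=\sigma\big(\eps_r\ind\{|\eps_r|>K\},\ 1\le r\le m\big).
\]
For $m=1$, this means that $s$ is centered and vanishes a.s.\ outside $[-K,K]$. Let $\vartheta(x)=(\sin x/x)^2$ and $\theta_i=\vartheta(im/n)$, $i\in\Z$. Put $\Gamma(k)=\E[g(X(k))s(e)]$ and
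\[
A_k=\sum_i\theta_i\sum_{r=1}^ma_{k-im-r}\,\E\big[s(e)\eps_r\ind\{|\eps_r|\le K\}\big],\qquad B_n=\sup_k|A_k| .
\]

\begin{Lemma}\label{lem:pert}
Let $g$ be bounded with a bounded Lipschitz derivative, and let $(T_n(g))_n$ be tight. There is a constant $C_g$ with the following property. For every $m$, every admissible $s$, and all integer intervals $J_n$ with at most $n$ points,
\[
\Big|\frac1n\sum_{k\in J_n}\sum_i\theta_i\Gamma(k-im)\Big|\le\frac{C_g\|s\|}{\sqrt m}+o(1+B_n),\qquad n\to\infty .
\]
\end{Lemma}

\begin{proof}
By scaling, assume $|s|\le1$. Constants $C$ in this proof may depend on $g$, $m$ and $s$.

\emph{Step 1: the perturbation.} Given $\mathcal G$, draw $e^*$ from the conditional law of $e$ weighted by $1+s$. Then $e^*$ has density $1+s$ with respect to the law of $e$. Its coordinates differ from those of $e$ by at most $2K$, and $\E(e^*_r-\eps_r)=\E[s(e)\eps_r\ind\{|\eps_r|\le K\}]$. Attach such a replacement, independently, to every block $(\eps_{im+1},\dots,\eps_{im+m})$. Let $y_{k,i}$ be the change of $X(k)$ when block $i$ is replaced. Then $|y_{k,i}|\le\bar a_{k-im}$ for a fixed sequence $\bar a\in\ell^2$, and
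\[
\E\big[g(X(k)+y_{k,i})-g(X(k))\big]=\Gamma(k-im),\qquad A_k=\sum_i\theta_i\E y_{k,i}.
\]
Put $\pi_R=\sum_{|j|>R}\bar a_j^2$. For given $k$, call $i$ \emph{near} if $|k-im|\le R$, and \emph{far} otherwise. Since $\sum_i\theta_i^2=O(n)$, the Cauchy--Schwarz inequality gives $B_n\le C_R+C\sqrt{n\pi_R}$ for every $R$. Hence $B_n=o(\sqrt n)$.

Let $\delta=1/300$ and $p_i=\delta\theta_i\sqrt m/(\|s\|\sqrt n)$. For large $n$, take independent Bernoulli variables $\eta_i$ with means $p_i$, independent of everything else. Replace block $i$ if $\eta_i=1$. Almost surely only finitely many blocks are replaced, and $X(k)$ changes by $Y_k=\sum_i\eta_iy_{k,i}$. The new blocks are independent with densities $1+p_is$. Their $\chi^2$-divergence from the original sequence is
\[
\prod_i(1+p_i^2\|s\|^2)-1\le e^{3\delta^2}-1
\]
for large $n$, because $(m/n)\sum_i\theta_i^2\to\int\vartheta^2=2\pi/3$. So the total variation distance is at most $2\delta$. Choose $Q\ge1$, depending only on $g$, with $\sup_n\Prob(|T_n(g)|>Q/2)\le\delta$. By stationarity,
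\begin{equation}\label{eq:small}
\Prob(|\Delta|>Q\sqrt n)\le4\delta,\qquad\text{where }\Delta=\sum_{k\in J_n}\big(g(X(k)+Y_k)-g(X(k))\big).
\end{equation}

\emph{Step 2: the changes are nearly additive.} Let
\[
\Delta_i=\sum_{k\in J_n}\big(g(X(k)+y_{k,i})-g(X(k))\big),\qquad S=\sum_i\eta_i\Delta_i,
\]
and $G_k(y)=g(X(k)+y)-g(X(k))-g'(X(k))y$. Split $Y_k=Y'+Y''$ into the contributions of near and far $i$. The $k$th summand of $\Delta-S$ is
\[
\big[G_k(Y'+Y'')-G_k(Y')\big]+\Big[G_k(Y')-\sum_{\rm near}\eta_iG_k(y_{k,i})\Big]-\sum_{\rm far}\eta_iG_k(y_{k,i}).
\]
The first bracket is at most $C(|Y'||Y''|+Y''^2)$ in absolute value. Here $Y'$ and $Y''$ are independent, $\E|Y'|\le C_R/\sqrt n$, and
\[
\E Y''^2\le C\pi_R/\sqrt n+C(B_n+C_R)^2/n=o(1).
\]
The second bracket is bounded by $C_R$ and vanishes unless two near $\eta_i$ equal one. So its $L^1$ norm is at most $C_R/n$. The last sum has $L^1$ norm at most $C\pi_R/\sqrt n$. For fixed $R$ we obtain $\E|\Delta-S|\le C\pi_R\sqrt n+CB_n^2+o(\sqrt n)$. Since $R$ is arbitrary and $B_n=o(\sqrt n)$,
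\begin{equation}\label{eq:add}
\E|\Delta-S|=o\big(\sqrt n(1+B_n)\big).
\end{equation}

\emph{Step 3: the conditional mean concentrates.} Given all blocks and their replacements, $S$ has mean
\[
\mu=\sum_ip_i\Delta_i=\frac{\delta\sqrt m}{\|s\|\sqrt n}\sum_{k\in J_n}F_k,
\]
where
\[
F_k=g'(X(k))A_k+g'(X(k))\sum_i\theta_i(y_{k,i}-\E y_{k,i})+\sum_i\theta_iG_k(y_{k,i}).
\]
Deleting the far terms from the two sums changes $F_k$ by at most $C(\sqrt{\pi_R}+\pi_R)$ in $L^1$. Next replace $X(k)$ by $\sum_{|j|\le R'}Z_j(\eps_{k-j})$. For $R'$ large, this costs an arbitrarily small multiple of $1+B_n$ in $L^1$, uniformly in $k$ and $n$. The resulting variables are bounded by $C_R(1+B_n)$, and they have a finite range of dependence that does not depend on $n$. Hence
\begin{equation}\label{eq:conc}
\E|\mu-\E\mu|=o\big(\sqrt n(1+B_n)\big),\qquad\E\mu=\frac{\delta\sqrt m}{\|s\|\sqrt n}\sum_{k\in J_n}\sum_i\theta_i\Gamma(k-im).
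\end{equation}

\emph{Step 4: the mean is visible.} Since $\bar a\in\ell^2$, a sum of $n$ of its terms is $o(\sqrt n)$, uniformly. So $\sup_i|\Delta_i|\le\sqrt n$ for large $n$. Condition as in Step~3, and let $v$ be the conditional variance of $S$. If $|\mu|\ge\sqrt n$, the conditional fourth moment of $S$ is at most
\[
8(\mu^4+3v^2+nv)\le24(\mu^2+v)^2 .
\]
By the Paley--Zygmund inequality, $|S|\ge|\mu|/2$ then has conditional probability at least $1/50$.

By \eqref{eq:add} and \eqref{eq:conc}, there are $r_n=o(\sqrt n(1+B_n))$ such that $|\Delta-S|\le r_n$ and $|\mu-\E\mu|\le r_n$ with probability tending to one. Suppose that $|\E\mu|>2Q\sqrt n+3r_n$ for infinitely many $n$. Along these $n$ we get $\Prob(|\Delta|>Q\sqrt n)\ge1/50-o(1)$, which contradicts \eqref{eq:small}. This proves the lemma with $C_g=2Q/\delta$.
\end{proof}

If $\Gamma\in\ell^1$ and $J_n=\{1,\dots,n\}$, the average in Lemma~\ref{lem:pert} tends to $m^{-1}\big(\int_0^1\vartheta\big)\sum_k\Gamma(k)$, by dominated convergence. Thus, with $C_g'$ independent of $m$ and $s$,
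\begin{equation}\label{eq:key}
\Big|\sum_k\Gamma(k)\Big|\le C'_g\sqrt m\,\|s\|\qquad\text{whenever }\Gamma\in\ell^1\text{ and }\sup_nB_n<\infty .
\end{equation}

\begin{proof}[Proof that {\rm(a)} implies {\rm(d)}]
\emph{Step 1: $B_n$ is bounded when $m=1$.} In this case $A_k=\E[\eps s(\eps)]\,(a*\theta)_{k-1}$. So it suffices to treat one admissible $s$ with $\E[\eps s(\eps)]\ne0$. Take $g=g_{\nu_+}$. It satisfies the hypotheses of Lemma~\ref{lem:pert}, and $\kappa_g>0$. By \eqref{eq:rho} and the bounded support of $s$, the sequence $\Gamma(k)-\kappa_ga_{k-1}\E[\eps s(\eps)]$ is summable. Hence
\[
\sum_i\theta_i\Gamma(k-i)=\kappa_gA_k+O(1),
\]
uniformly in $k$ and $n$. The sequence $(A_k)$ lies in $\ell^2$. Its Fourier transform, like that of $\theta$, is supported in $[-2/n,2/n]$. Bernstein's inequality gives $|A_{k+1}-A_k|\le CB_n/n$. So there is an interval $J_n$, with between $cn$ and $n$ points, on which $A_k$ has constant sign and $|A_k|\ge B_n/2$. Lemma~\ref{lem:pert} now gives $c\kappa_gB_n/2\le O(1)+o(B_n)$, and $B_n$ is bounded.

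\emph{Step 2: condition {\rm(C1)}.} From now on let $g=g_{\nu_-}-g_{\nu_+}=-f$. It also satisfies the hypotheses of Lemma~\ref{lem:pert}. For this function,
\[
h(y)-h(0)=\frac12\int_\R\big(f(x+y)-f(x)\big)^2\,\mathrm dx\ge c\,\tau(y)^2,\qquad\kappa_g=0,\qquad h''(0)>0 .
\]
By \eqref{eq:hA} and \eqref{eq:rho}, $\rho_j(x)\ge c\,\tau(Z_j(x))^2-Cw_j$. Since $|\tau(a_jx)|\le|\tau(Z_j(x))|+|b_j|$ and $b_j^2\le w_j$, the function $I=\sum_j\rho_j$ satisfies
\[
cW-C\le I\le C\Omega .
\]
In particular, $I$ is locally bounded and $I(\eps)$ is integrable with mean zero. For $m=1$ we have $\Gamma(k)=\E[s(\eps)\rho_{k-1}(\eps)]$. So Step~1 and \eqref{eq:key} give $|\E s(\eps)I(\eps)|\le C_g'\|s\|$. Choose
\[
s(x)=\big(I(x)-\E[I(\eps)\mid|\eps|\le K]\big)\ind\{|x|\le K\}.
\]
Then $\E s(\eps)I(\eps)=\|s\|^2$, and hence $\|s\|\le C_g'$. Letting $K\to\infty$ shows that $\E I(\eps)^2<\infty$. This proves (C1).

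\emph{Step 3: condition {\rm(C2)}.} Let $\psi_1,\dots,\psi_D$ be bounded, compactly supported functions on $\R^2$ that are degenerate, meaning $\E\psi_d(x,\eps)=\E\psi_d(\eps,x)=0$ for all $x$. Write $\|\psi_d\|^2=\E\psi_d(\eps,\eps')^2$, and assume that these norms are not all zero. For $m>D$, the function
\[
s(e)=\sum_{d=1}^D\sum_{r=1}^{m-d}\psi_d(\eps_r,\eps_{r+d})
\]
is admissible. It has $B_n=0$ and $\|s\|^2=\sum_d(m-d)\|\psi_d\|^2$.

We compute $\E[g(X(k))\psi_d(\eps_r,\eps_{r+d})]$ by conditioning on $(\eps_r,\eps_{r+d})=(x,x')$. With $p=k-r-d$, this replaces $g(X(k))$ by $G(Z_{p+d}(x),Z_p(x'))$, where $G(y,y')=h_{\{p,p+d\}}(y+y')$. By degeneracy, we may replace $G$ by $\Box G$. Now apply \eqref{eq:T2} and \eqref{eq:hA}, and sum over $k$. We find that $\Gamma\in\ell^1$ and
\[
\sum_k\Gamma(k)=\sum_{d=1}^D(m-d)\,\E\big[\big((h''(0)H_d+E_d)\psi_d\big)(\eps,\eps')\big],
\]
where
\[
H_d(x,x')=\sum_p\zeta_{p+d}(x)\zeta_p(x'),\qquad|E_d(x,x')|\le C\sum_p\big(\omega_{p+d}(x)\chi_p(x')+\chi_{p+d}(x)\omega_p(x')\big).
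\]
By Young's inequality and (C1), $\sum_d\|E_d\|^2\le C\,\E\Omega(\eps)^2\,\E\Omega(\eps)<\infty$. Divide \eqref{eq:key} by $m$ and let $m\to\infty$. This gives
\[
\Big|\sum_{d=1}^D\E[(H_d\psi_d)(\eps,\eps')]\Big|\le C\Big(\sum_{d=1}^D\|\psi_d\|^2\Big)^{1/2},
\]
with $C$ independent of $D$ and of the $\psi_d$. Each $H_d$ is degenerate and square integrable, since $H_d(x,x')^2\le4\Omega(x)\Omega(x')$. Bounded, compactly supported, centered functions are dense among the centered functions in $L^2$ of the law of $\eps$. Taking sums of tensor products, we can therefore let $\psi_d\to H_d$ in $L^2$. It follows that $\sum_{d\ge1}\|H_d\|^2<\infty$. Finally, $\|H_{-d}\|=\|H_d\|$, and two applications of Parseval's identity, valid in $[0,\infty]$, give
\[
\sum_{d\in\Z}\|H_d\|^2=\frac1{2\pi}\int_{-\pi}^\pi\big(\E|\hat\zeta(\lambda)|^2\big)^2\,\mathrm d\lambda=\sum_k\gamma_\xi(k)^2 .
\]
This proves (C2).

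\emph{Step 4: condition {\rm(C3)}.} Apply Theorem~\ref{thm:limit}(I) to $g_{\nu_+}$, for which $\kappa_{g_{\nu_+}}>0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:light} and \ref{thm:heavy}}\label{app:cases}

Let $N(x)=\#\{j:|a_jx|>1\}$, so that $N\le W\le V$. For $t>0$,
\begin{equation}\label{eq:N}
\E N(\eps/t)^2=\sum_{j\ge1}(2j-1)\,\Prob\big(|\eps|>t/a_j^*\big).
\end{equation}
Suppose that $\eps$ has tail index $\alpha$. Potter's bounds \citep[Theorem 1.5.6]{BGT} give $\Prob(|\eps|>ty)\le Ct^{-\alpha'}\Prob(|\eps|>y)$ for all $y\ge1/a_1^*$ in two cases: for $t\ge1$ if $0<\alpha'<\alpha$, and for $t\le1$ if $\alpha'>\alpha$. In both cases, \eqref{eq:N} yields
\begin{equation}\label{eq:potter}
\|N(\eps/t)\|_2\le Ct^{-\alpha'/2}\,\|N(\eps)\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Since $W(x)\le\|a\|_{\ell^2}^2x^2$, a fourth moment implies (C1). Both sides of the asserted equivalence include (C1), so assume it. Put $e_j(x)=a_jx-\tau(a_jx)$. Then
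\[
\sum_j|e_j(x)|=\int_1^\infty N(x/t)\,\mathrm dt\le\|a\|_{\ell^2}^2x^2 .
\]
Hence $\sum_j|e_j(\eps)|$ is square integrable. This follows either from the fourth moment, or from Minkowski's inequality and \eqref{eq:potter} with $\alpha'\in(2,\alpha)$. Moreover,
\[
\zeta_j(\eps)=a_j(\eps-\E\eps)-\big(e_j(\eps)-\E e_j(\eps)\big).
\]
So the square roots of the spectral densities of $\xi$ and $X$ differ by a bounded function. Therefore (C2) is equivalent to $\sum_k\gamma_X(k)^2<\infty$.

By Lemma~\ref{lem:sum}, the terms $e_j-\E e_j(\eps)$ contribute to $\Xi_n$ a Lindeberg array of bounded variance. The rest of $\Xi_n$ is $\sum_jc_{n,j}(\eps_j-\E\eps)$, where $c_{n,j}=n^{-1/2}\sum_{k=1}^na_{k-j}$. Here $\max_j|c_{n,j}|\to0$ and $\Var(\eps)\sum_jc_{n,j}^2=n\Var\bar X_n$. If $n\Var\bar X_n$ is bounded, this array also satisfies the Lindeberg condition. Then (C3) and the hypotheses of Theorem~\ref{thm:limit}(III) hold. If $n\Var\bar X_n\to\infty$ along a subsequence, the standardized sum is asymptotically standard normal along it, and (C3) fails.

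Finally, IE-SRD implies Theorem~\ref{thm:main}(b) and $\Var T_n(\nu)\to\sigma^2(g_\nu)$. So the last assertion follows from Theorem~\ref{thm:limit}(III).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Assume (A) and (e). Then $\sum_k|\gamma_\xi(k)|\le\E(\sum_j|\zeta_j(\eps)|)^2<\infty$, so (C1) and (C2) hold. Lemma~\ref{lem:SRD} gives (a) and the absolute convergence in (d). Lemma~\ref{lem:sum}, applied to the $\zeta_j$, and Theorem~\ref{thm:limit}(III) give the CLT in (d). Clearly (a) implies (b), and (d) implies (c).

Since $|f'(u)|\,\mathrm du=\nu_++\nu_-$, each of (b) and (c) implies Theorem~\ref{thm:main}(a), and hence (C1)--(C3). It remains to deduce (e) from these conditions.

Suppose that the tail index is $\alpha<2$. By \eqref{eq:N}, condition \eqref{eq:rearr} says that $\E N(\eps)^2<\infty$, and this follows from (C1). Since $V(x)=\int_0^1N(x/t)\,\mathrm dt$, Minkowski's inequality and \eqref{eq:potter} with $\alpha'\in(\alpha,2)$ show that \eqref{eq:rearr} implies (e).

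Suppose instead that all but $J$ of the nonzero coefficients have the same sign. Put $S_R=\sum_{|i|\le R}|\tau(a_i\eps)-\tau(a_i\eps')|$. Since $\tau$ is nondecreasing,
\[
\sqrt n\,|u_{n,j}(\eps)-u_{n,j}(\eps')|\ge S_R-4J\qquad\text{for }R<j\le n-R .
\]
Apply \eqref{eq:sym} to $\Xi_n$, and let first $n\to\infty$ and then $R\to\infty$. This gives $\E S_\infty^2<\infty$. In particular $S_\infty$ is finite for some pair of distinct values of $(\eps,\eps')$, which forces $a\in\ell^1$. Thus $V$ is finite everywhere. Choose $x'$ with $\E[S_\infty^2\mid\eps'=x']<\infty$. The inequality $V(\eps)\le S_\infty+V(\eps')$ then gives (e).
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

The coefficients will come in blocks, and block $r$ will be activated by rare innovations of one particular size. Each block supplies one frequency band of $\xi$. The bands fit together so that the covariances telescope. The blocks must also be sparse, because a large innovation is clipped at every nonzero coefficient of the earlier blocks.

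For $P\in\ell^2(\Z)$ write $P^\star(k)=\sum_jP(j)P(j+k)$. In this section $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are sequence norms. Let $l_1$ be a large integer, and put
\[
l_{r+1}=\lceil l_r^{4/3}\rceil,\qquad N_r=\lceil l_r^{3/4}\rceil,\qquad n_r=\lceil l_r^{5/4}\rceil,\qquad r\ge1 .
\]
Each of the ratios
\[
\frac{\sqrt{l_{r+1}}}{N_r},\qquad\frac{\sqrt{n_r}}{N_r},\qquad\frac{1+\sum_{q<r}N_q}{\sqrt{n_r}},\qquad\frac{l_r}{n_r},\qquad\frac{n_r}{l_{r+1}}
\]
is $O(l_r^{-1/16})$, and hence $O(4^{-r})$.

Let $G_r(j)=l_r^{-1}(1-1/l_r)^j$, $j\ge0$, be a geometric law. On $|z|=1$, its generating function $\hat G_r(z)=1/(1+(l_r-1)(1-z))$ satisfies $|\hat G_r(z)|^{-2}=1+l_r(l_r-1)|1-z|^2$. Comparing $|\hat G_r-\hat G_{r+1}|^2$ with $|\hat G_r|^2-|\hat G_{r+1}|^2$ gives
\begin{equation}\label{eq:tele}
(G_r-G_{r+1})^\star=\frac{l_{r+1}-l_r}{l_{r+1}+l_r-1}\,\big(G_r^\star-G_{r+1}^\star\big).
\end{equation}

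\begin{Lemma}\label{lem:sparse}
If $l_1$ is large enough, there are sequences $P_r$, each supported on at most $N_r$ nonnegative integers, such that $\|P_r\|_1\le2$, $\|P_r\|_\infty\le8/N_r$,
\[
\big\|P_r^\star-(G_r^\star-G_{r+1}^\star)\big\|_1\le C4^{-r},\qquad\text{and}\qquad\sum_{j\le p}P_r(j)\ge\frac12\quad\text{for }\frac{n_r}2\le p\le n_r .
\]
\end{Lemma}

\begin{proof}
Write $N=N_r$. Let $(\varsigma_i,S_i)$, $1\le i\le N$, be i.i.d., where $\varsigma_i$ is a fair sign, and $S_i$ has law $G_r$ given $\varsigma_i=1$ and law $G_{r+1}$ given $\varsigma_i=-1$. Put $P=(2/N)\sum_i\varsigma_i\ind_{\{S_i\}}$. Then $\|P\|_1\le2$ and
\[
P^\star(k)=\frac4N\ind\{k=0\}+\frac4{N^2}\sum_{i\ne j}\varsigma_i\varsigma_j\ind\{S_j-S_i=k\}.
\]
The second term has mean $(1-1/N)(G_r-G_{r+1})^\star(k)$. Let $q(k)=\Prob(S_2-S_1=k)$. Every atom of $S_1$ has mass at most $1/l_r\le1/N$. Counting pairs of index pairs that share two indices or one index, we find
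\[
\Var P^\star(k)\le Cq(k)\Big(\frac1{N^2}+\frac1{Nl_r}\Big)\le\frac{Cq(k)}{N^2}.
\]
The Cauchy--Schwarz inequality with weights $1+k^2/l_{r+1}^2$ gives $\sum_k\sqrt{q(k)}\le C\sqrt{l_{r+1}}$. By \eqref{eq:tele} and Markov's inequality, the bound on $P^\star$ holds with probability at least $1/2$.

Five of the $S_i$ coincide with probability at most $N^5l_r^{-4}$, which tends to zero as $l_r\to\infty$. If no five coincide, then $\|P\|_\infty\le8/N$. Finally, the partial sums in the lemma are at least
\[
\frac2N\Big(\#\{i:\varsigma_i=1,\ S_i\le n_r/2\}-\#\{i:\varsigma_i=-1,\ S_i\le n_r\}\Big).
\]
This tends to $1$ in probability as $l_r\to\infty$, because $l_r/n_r\to0$ and $n_r/l_{r+1}\to0$. So some realization of $P$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $l_1$ so large that also $\sum_r1/n_r<1$ and $8\sqrt{n_r}\le N_r$ for all $r$. Choose shifts $t_r\ge0$ such that the sequences $P_r(\cdot-t_r)$ have disjoint supports, and put
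\[
a=\sum_{r\ge1}2^{-r^2}P_r(\cdot-t_r),\qquad x_0=0,\qquad x_r=2^{r^2}\sqrt{n_r},\qquad\eps=U+\varsigma x_\varrho .
\]
Here $U$, $\varsigma$ and $\varrho$ are independent, $U$ is standard normal, $\varsigma$ is a fair sign, $\Prob(\varrho=r)=1/n_r$ for $r\ge1$, and $\varrho=0$ otherwise. Then $a\in\ell^1$. The law of $\eps$ is symmetric and has a density of bounded variation. Since $n_r$ grows doubly exponentially, $\E|\eps|^p<\infty$ for $p<2$. By symmetry $b_j=0$, so $\zeta_j(\eps)=\tau(a_j\eps)$.

On $\{\varrho=r\}$ with $r\ge1$, write
\begin{equation}\label{eq:pulse}
\zeta(\eps)=\varsigma\sqrt{n_r}\,P_r(\cdot-t_r)+E .
\end{equation}
The first term is bounded by $1$, so $\|E\|_\infty\le2$. We have $|E(j)|\le|a_jU|$ on block $r$, $|E(j)|\le1$ on earlier blocks, and $|E(j)|\le|a_j|(x_r+|U|)$ on later blocks. Hence
\begin{equation}\label{eq:err}
\|E\|_1\le\sum_{q<r}N_q+\|a\|_1|U|+2x_r\sum_{q>r}2^{-q^2}\le C4^{-r}\sqrt{n_r}\,(1+|U|).
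\end{equation}
It follows that, on $\{\varrho=r\}$,
\[
V(\eps)\le C\sqrt{n_r}\,(1+|U|),\qquad1+W(\eps)\le1+\frac{32n_r}{N_r}+4\|E\|_1\le C4^{-r}\sqrt{n_r}\,(1+|U|).
\]
On $\{\varrho=0\}$ we have $W(\eps)\le V(\eps)\le\|a\|_1|U|$. Summing over $r$ gives $\E[(1+W(\eps))V(\eps)]<\infty$. In particular, (A) holds.

Next, $\gamma_\xi=\E\,\zeta(\eps)^\star$. The event $\{\varrho=0\}$ contributes a summable sequence. By \eqref{eq:pulse}, \eqref{eq:err} and Lemma~\ref{lem:sparse}, the event $\{\varrho=r\}$ contributes $G_r^\star-G_{r+1}^\star$, up to an error of $\ell^1$ norm $O(4^{-r})$. Since $\|G_r^\star\|_\infty\le1/l_r\to0$, the main terms add up to $G_1^\star$ at every lag. Therefore $\gamma_\xi\in\ell^1$, and $X$ is IE-SRD by Lemma~\ref{lem:SRD}. By Theorem~\ref{thm:main}, conditions (C1)--(C3) hold.

Now let $n=n_r$ and $1\le j+t_r\le n/2$. Lemma~\ref{lem:sparse} gives $\sum_{k=1}^nP_r(k-j-t_r)\ge1/2$. By \eqref{eq:pulse} and \eqref{eq:err}, $|u_{n,j}(\eps)|>1/4$ on $\{\varrho=r,|U|\le1\}$ when $r$ is large. Thus
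\[
\sum_j\Prob\big(|u_{n_r,j}(\eps)|>1/4\big)\ge\frac{\lfloor n_r/2\rfloor}{n_r}\,\Prob(|U|\le1)\ge\frac14
\]
for large $r$, and (C4) fails. Since $X(0)$ has an independent nondegenerate normal summand, $f>0$ everywhere. So $\kappa_{g_\nu}=\int f\,\mathrm d\nu>0$ for every $\nu\ne0$. By Theorem~\ref{thm:limit}(II), the sequence $(T_n(\nu))_n$ has a weak limit point that is not normal.
\end{proof}

\end{document}
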